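# Excess Risk Bounds for Multiple Decision Making Through Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu, Zhang and Wu train several interacting classifiers with a loss that multiplies their surrogate functions. Their main theorem states that this loss obeys the classical $\psi$-transform bound. Their proof factorizes the loss and then works through cases for two and three classifiers. In this paper, we replace the case analysis with one telescoping sum, valid for any number $k$ of classifiers and for convex and non-convex surrogates alike. We also show that the theorem as printed is false, so it must be qualified. For factorized losses, our argument proves it with the function $k\psi(\delta/k)$, and the factor $k$ is optimal. A short induction recovers $\psi$ itself for exactly those convex surrogates for which this is possible, including the hinge, square, logistic and exponential losses. Without the factorization, the bound holds for the hinge loss and fails for the square loss.

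## 1 Introduction

When several classifiers operate in one system, the earlier ones change the data seen by the later ones. For example, a policing decision affects arrest records, which in turn feed a loan decision. Hu et al. [3] model each deployment as a soft intervention, so that the surrogate loss of the $k$-th classifier contains products of $k$ surrogate functions. Their Theorem 1 asserts that

$$\psi\big(R(h_k)-R^*\big)\le R_\phi(h_k)-R_\phi^* \tag{1}$$

for every classification-calibrated surrogate $\phi$ with $\phi(0)=1$ and $\inf\phi=0$, where the non-decreasing function $\psi$ is the $\psi$-transform of $\phi$.

The proof in the supplement of [3] writes the risks as expectations of products and establishes a four-part lemma. It then sorts the conditional probabilities and splits into cases by the number of classifiers that err. There are two cases for $k=2$ and three for $k=3$, and larger $k$ is left to analogy.

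Two steps of that proof cannot be kept in general. First, the product form is used for every $k$, although it can fail when $k\ge3$. Second, Jensen's inequality is applied with a weight whose mean is $2$, not $1$, already when $k=2$. Section 4 turns each gap into a counterexample to (1). Hence (1) has no proof in its literal generality, and we do not claim one.

In this paper, we give a short proof of the corrected theorem. The idea is to telescope the difference of the two products and apply Jensen's inequality to each term separately. Each term carries a weight of mean at most one, so neither sorting nor counting of errors is needed.

**Related work.** The $\psi$-transform and its use with Jensen's inequality are due to Bartlett, Jordan and McAuliffe [1]. The product form comes from [3], which contains the only earlier proof we know. Telescoping a product is standard, and [3] already uses two- and three-term expansions inside its case analysis. Rescaled transforms $M\psi(\delta/M)$ also arise in weighted classification, e.g., in [6]. Laha et al. [4] show that many classical surrogates lose Fisher consistency for two-stage treatment regimes, which is close in spirit to our counterexamples.

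**Contributions.** For losses in product form, Theorem 1 proves the bound for all $k$ and all surrogates, with the optimal rescaling of $\psi$. This implies what the argument of [3] yields once its weight is normalized, as well as the consistency corollary of [3]. Theorem 2 proves (1) unchanged for every convex surrogate for which it is true in product form, including all four surrogates named in [3]. The two proofs are independent, and neither uses a lemma of [3].

## 2 Preliminaries

### 2.1 Multiple Decision Making

We work in the Markovian causal model of [3]. Let $Y_1,\dots,Y_k\in\{\pm1\}$ be the decisions in topological order, and let $\mathbf Z$ collect the attributes preceding $Y_k$. A classifier $h_i$ is a measurable real function of attributes preceding $Y_i$. It predicts $\hat y_i=+1$ if $h_i\ge0$, and $\hat y_i=-1$ otherwise.

For $\mathbf y\in\{\pm1\}^{k-1}$, let $w(\mathbf y,\mathbf z)=P(\mathbf z\mid do(\mathbf y))/P(\mathbf z)$. This is the product of probability ratios in Eq. (7) of [3]. For any upstream classifiers, including constant ones, $w(\hat{\mathbf y},\mathbf z)P(\mathbf z)$ is the probability (or density) of $\mathbf z$ after deployment. Thus

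$$\mathbb E\,[w(\hat{\mathbf y},\mathbf Z)]\le1. \tag{2}$$

Let $\eta_k$ be the probability of $Y_k=+1$ given the inputs of $h_k$, and put

$$C^\eta(\alpha)=\eta\mathbb 1_{\alpha<0}+(1-\eta)\mathbb 1_{\alpha\ge0},\qquad C^\eta_\phi(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha).$$

The classification error and the $\phi$-loss are

$$R(h_k)=\mathbb E\big[w(\hat{\mathbf y},\mathbf Z)\,C^{\eta_k}(h_k)\big],\qquad
R_\phi(h_k)=\mathbb E\Big[C_\phi^{\eta_k}(h_k)\sum_{\mathbf y}w(\mathbf y,\mathbf Z)\prod_{i<k}\phi(-y_ih_i)\Big].$$

As in [3], $R^*$ and $R_\phi^*$ are obtained by taking the infimum over the real values $h_1,\dots,h_k$ inside the expectation. We write

$$\delta=R(h_k)-R^*,\qquad \Delta=R_\phi(h_k)-R_\phi^*.$$

### 2.2 Surrogate Functions

Let $H_\phi(\eta)=\inf_\alpha C_\phi^\eta(\alpha)$, and let $H^-_\phi(\eta)$ be the same infimum restricted to $\alpha(2\eta-1)\le0$. Both are symmetric about $\eta=1/2$. We call $\phi$ classification-calibrated if $H_\phi^-(\eta)>H_\phi(\eta)$ for all $\eta\neq1/2$.

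Throughout, a *surrogate* is a calibrated function $\phi$ with $\phi(0)=1$ and $\inf\phi=0$ that bounds the indicator, i.e., $\phi(\alpha)\ge1$ for $\alpha\le0$. The last property is how surrogates are introduced in Section 2.2 of [3]. It is automatic for convex $\phi$, by the derivative criterion below.

The $\psi$-transform is the biconjugate of $\tilde\psi(\theta)=H_\phi^-(\frac{1+\theta}2)-H_\phi(\frac{1+\theta}2)$. We use the following single-classifier facts from [1].

- On $[0,1]$, $\psi$ is convex and continuous, $\psi\le\tilde\psi$, $\psi(0)=0$, and $\psi(\theta)>0$ for $\theta>0$.
- A convex $\phi$ is calibrated if and only if $\phi'(0)$ exists and is negative. In that case $\psi(\theta)=\phi(0)-H_\phi(\frac{1+\theta}2)$.

In particular, $\psi$ is non-decreasing and $\psi(s\theta)\le s\psi(\theta)$ for $s\in[0,1]$. Jensen's inequality, with any missing mass placed at $0$, gives

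$$\psi(\mathbb E[\lambda T])\le\mathbb E[\lambda\,\psi(T)]\qquad\text{whenever }\lambda\ge0,\ \mathbb E\lambda\le1,\ 0\le T\le1. \tag{3}$$

## 3 Bounding the Excess Risk for Multiple Decisions

### 3.1 Deriving the Product Form

**Definition 1.** *The loss has product form if $w(\mathbf y,\mathbf z)=c(\mathbf z)\prod_{i<k}\pi_i(y_i,\mathbf z)$ with non-negative factors. We normalize them so that $\pi_i(-1,\mathbf z)=\eta_i(\mathbf z)$ and $\pi_i(+1,\mathbf z)=1-\eta_i(\mathbf z)$.*

This is the form on which the proof in [3] operates. It always holds for $k\le2$. By the Markov factorization of $P(\mathbf z\mid do(\mathbf y))$, it holds for every $k$ if no attribute has two decisions among its parents.

For $i\le k$, define

$$a_i=C^{\eta_i}(h_i),\quad b_i=\min(\eta_i,1-\eta_i),\quad A_i=C_\phi^{\eta_i}(h_i),\quad B_i=H_\phi(\eta_i),\quad \theta_i=a_i-b_i.$$

A product of non-negative factors in separate variables is minimized factor by factor. Therefore

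$$\delta=\mathbb E\Big[c\Big(\prod_ia_i-\prod_ib_i\Big)\Big],\qquad \Delta=\mathbb E\Big[c\Big(\prod_iA_i-\prod_iB_i\Big)\Big]. \tag{4}$$

Each factor satisfies

$$A_i\ge a_i,\qquad B_i\ge b_i,\qquad A_i-B_i\ge\psi(\theta_i). \tag{5}$$

The first two inequalities hold because $\phi$ bounds the indicator. The third is trivial if $\theta_i=0$. Otherwise $\theta_i=|2\eta_i-1|$ and $h_i(2\eta_i-1)\le0$, so $A_i-B_i\ge H_\phi^-(\eta_i)-H_\phi(\eta_i)=\tilde\psi(\theta_i)$.

### 3.2 Excess Risk Bound

**Theorem 1.** *For any surrogate $\phi$, any loss in product form, and any measurable classifiers $h_1,\dots,h_k$,*

$$\psi_k\big(R(h_k)-R^*\big)\le R_\phi(h_k)-R_\phi^*,$$

*where $\psi_k:[0,1]\to[0,\infty)$ is the non-decreasing function $\psi_k(\delta)=k\,\psi(\delta/k)$.*

*Proof.* Let $\lambda_j=c\prod_{i<j}a_i\prod_{i>j}b_i$. Telescoping (4) gives $\delta=\sum_j\mathbb E[\lambda_j\theta_j]$.

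Keep $h_1,\dots,h_{j-1}$ and sum (2) over the $2^{k-j}$ constant choices of the predictions $\hat y_j,\dots,\hat y_{k-1}$. This gives $\mathbb E[c\prod_{i<j}a_i]\le2^{k-j}$. Since every $b_i\le1/2$, we have $\mathbb E\lambda_j\le1$.

Now telescope $\Delta$, and apply (5), (3) and convexity in turn:

$$\Delta=\sum_{j=1}^k\mathbb E\Big[c\prod_{i<j}A_i\prod_{i>j}B_i\,(A_j-B_j)\Big]\ge\sum_{j=1}^k\mathbb E[\lambda_j\psi(\theta_j)]\ge\sum_{j=1}^k\psi\big(\mathbb E[\lambda_j\theta_j]\big)\ge k\,\psi(\delta/k).\qquad\square$$

**Corollary 1.** *In the same setting, $R_\phi(h_k)\to R_\phi^*$ implies $R(h_k)\to R^*$. Moreover, (1) holds for every surrogate once all risks are divided by $N=2^{k-1}$.*

*Proof.* The first claim holds because $\psi$ is non-decreasing and positive on $(0,1]$. For the second, $k\le N$ gives $\psi(\delta/N)\le\frac kN\psi(\delta/k)\le\Delta/N$. $\square$

Division by $N$ is the normalization of $c$ that the Jensen step of [3] requires. Theorem 1 therefore replaces the whole argument of [3] and has a stronger conclusion. The rest of the paper determines when the rescaling and the product form can be removed.

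### 3.3 Removing the Rescaling

**Theorem 2.** *Let $\phi$ be a convex surrogate. Inequality (1) holds for all $k$, all losses in product form and all classifiers if and only if*

$$\frac{1+x}2\,\psi\Big(\frac{x+t}{1+x}\Big)\le\psi(x)+\big(1-\psi(x)\big)\psi(t)\qquad\text{for all }x,t\in[0,1]. \tag{6}$$

*Proof.* Necessity is shown in Section 4, where (6) appears as an instance of (1) with $k=2$. Assume (6).

If $\theta_i>0$, then $B_i=1-\psi(\theta_i)$, so $A_i\ge1=a_i+b_i$ by (5). If $\theta_i=0$, then $A_i\ge B_i=1-\psi(1-2b_i)\ge2b_i$, because $\psi(\theta)\le\theta\psi(1)=\theta$. Either way, $A_i\ge a_i+b_i$.

For $j\le k$, let $u,v,U,V$ be the products of $a_i,b_i,A_i,B_i$, respectively, over $j\le i\le k$. Put

$$W=(a_k+b_k)\prod_{j\le i<k}a_i,\qquad t=\frac{u-v}W,$$

with $t=0$ if $W=0$. Then $u+v\le W\le U$. We prove by downward induction on $j$ that

$$W\psi(t)\le U-V. \tag{7}$$

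For $j=k$, either $t=0$, or $W=1$ and (7) is (5).

Now prepend a factor $(a,b,A,B)$ and put $x=a-b$. Then $W$ becomes $aW$, which we may assume positive, and $t$ becomes $t'=t+xv/(aW)$. The right side of (7) becomes $(A-B)U+B(U-V)$. If $x=0$, then $t'=t$ and $a=b\le B$, so (7) persists. If $x>0$, then $a=\frac{1+x}2$ and $B=1-\psi(x)$, while $2v\le W(1-t)$ gives $t'\le\frac{x+t}{1+x}$. Hence (6) yields

$$aW\psi(t')\le W\psi(x)+BW\psi(t)\le(A-B)U+B(U-V).$$

This proves (7). For $j=1$ we have $cW\le w(\hat{\mathbf y},\mathbf Z)$, so (2), (3) and (7) give

$$\psi(\delta)=\psi(\mathbb E[cWt])\le\mathbb E[cW\psi(t)]\le\Delta.\qquad\square$$

**Corollary 2.** *For losses in product form, (1) holds for every $k$ with the hinge, square, exponential and logistic surrogates.*

*Proof.* We check (6), and write $D$ for its right side.

*Hinge*, $\phi(\alpha)=\max(0,1-\alpha)$. Here $\psi(\theta)=\theta$, and $\frac{x+t}2\le x+t-xt=D$.

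*Square*, $\phi(\alpha)=(1-\alpha)^2$. Here $\psi(\theta)=\theta^2$ and $D\ge t^2$, so $\frac12(x+t)^2\le x^2+t^2=D+x^2t^2\le(1+x)D$.

For the other two, $\psi(s\theta)\le s\psi(\theta)$ bounds the left side of (6) by $L=\frac{1+xt}2\psi\big(\frac{x+t}{1+xt}\big)$.

*Exponential*, $\phi(\alpha)=e^{-\alpha}$. Here $\psi(\theta)=1-\sqrt{1-\theta^2}$. With $g=\sqrt{(1-x^2)(1-t^2)}$, Cauchy–Schwarz gives $xt+g\le1$. Thus $L=\frac12(1+xt-g)\le1-g=D$.

*Logistic*, $\phi(\alpha)=\log_2(1+e^{-\alpha})$. Here

$$\psi(\theta)=\frac12\sum_{\sigma=\pm1}(1+\sigma\theta)\log_2(1+\sigma\theta)=\sum_{n\ge1}\gamma_n\theta^{2n},\qquad\gamma_n=\frac1{2n(2n-1)\ln2},$$

and $\sum_n\gamma_n=\psi(1)=1$. By continuity we may take $x,t<1$. Expanding the logarithms gives an identity familiar from information combining [5]:

$$L+\frac{1-xt}2\,\psi\Big(\frac{|x-t|}{1-xt}\Big)=\psi(x)+\psi(t)-\psi(xt).$$

Chebyshev's sum argument gives

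$$\psi(xt)-\psi(x)\psi(t)=\frac12\sum_{m,n}\gamma_m\gamma_n(x^{2m}-x^{2n})(t^{2m}-t^{2n})\ge0.$$

Hence $L\le D$. $\square$

### 3.4 Extending Beyond the Product Form

**Proposition 1.** *For the hinge surrogate, (1) holds in every model, with or without product form.*

*Proof.* Fix $\mathbf z$. For $\mathbf y\in\{\pm1\}^k$, let $m_{\mathbf y}$ be the integrand of $R$ when the predictions are $\mathbf y$, and let $m=\min_{\mathbf y}m_{\mathbf y}$. The integrand of $R_\phi$ is $F(h)=\sum_{\mathbf y}m_{\mathbf y}\prod_{i\le k}\phi(-y_ih_i)$.

Write $m_{\mathbf y}=m+(m_{\mathbf y}-m)$. Since $\phi(\alpha)+\phi(-\alpha)\ge2$ and $\phi(-\hat y_ih_i)\ge1$, we obtain $F(h)\ge2^km+(m_{\hat{\mathbf y}}-m)$. Taking $h$ to be a minimizing sign vector gives $F(h)=2^km$. Hence $F(h)-\inf F\ge m_{\hat{\mathbf y}}-m$ for all $h$, and taking expectations gives $\Delta\ge\delta=\psi(\delta)$. $\square$

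## 4 Counterexamples

**Setup.** Let $\phi$ be a convex surrogate. Fix $x,t\in[0,1]$ and put $r=\frac{1-x}{1+x}$. Let $Y_1,\dots,Y_{k-1}$ be independent fair coins. Each $Y_i$ is the only parent of a binary attribute $X_i$, with

$$P(X_i=1\mid Y_i=+1)=1,\qquad P(X_i=1\mid Y_i=-1)=r.$$

Let $G$ be the event that all $X_i=1$. Put $\eta_k=\frac{1-t}2$ on $G$ and $\eta_k=1$ off $G$. The protected attribute is independent of everything else. The loss has product form, and for $k=2$ this is an instance of the toy model of [3].

Take $h_i=0$ for $i<k$. Take $h_k=0$ on $G$ and $h_k=\beta$ off $G$, where $\phi(\beta)=0$. If $\phi$ has no zero, pass to the limit $\phi(\beta)\to0$. Only $G$ contributes to the risks. On $G$ we have $cP(G)=(1+r)^{k-1}$ and $\eta_i=\frac{1-x}2$ for $i<k$, so (4) gives

$$\delta=\frac{1+t}2-r^{k-1}\,\frac{1-t}2,\qquad \Delta=\Big(\frac2{1+x}\Big)^{k-1}\Big[1-\big(1-\psi(x)\big)^{k-1}\big(1-\psi(t)\big)\Big]. \tag{8}$$

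For $k=2$ we have $\delta=\frac{x+t}{1+x}$, and $\psi(\delta)\le\Delta$ is exactly (6). This proves the necessity in Theorem 2.

**Inequality (1) fails with two classifiers.** Let $\phi(\alpha)=\max\{0,\,1-\alpha,\,-4\alpha\}$, a variant of the generalized hinge loss of [2]. It is convex with $\phi(0)=1$, $\phi'(0)=-1$ and $\phi(1)=0$, so it meets every hypothesis of [3].

We have $C_\phi^{4/5}(\alpha)\ge\frac45(1-\alpha)+\frac15\cdot4\alpha=\frac45$, with equality at $\alpha=1$. Hence $\psi(3/5)=1/5$. For $k=2$ and $x=t=3/5$, Eq. (8) gives $\delta=3/4$ and $\Delta=9/20$. However,

$$\psi(3/4)\ge1-C_\phi^{7/8}(1)=\frac12>\frac9{20}.$$

**The factor $k$ in Theorem 1 is optimal.** Fix $1\le\kappa<k$. For $K>1$ and $0<\varepsilon<1$, take the convex surrogate $\phi(\alpha)=\max\{0,\,1-\alpha,\,1-\varepsilon-K\alpha\}$, and let $x=t=\frac{K-1}{K+1}$.

By (8), $\delta=x(1+K^{-1}+\dots+K^{1-k})$. Fix $K$ so close to $1$ that $\delta/\kappa>x$. Since $\phi(1)=0$ and $\phi(-1)\le K+1$, evaluating at $\alpha=1$ gives

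$$\psi(\delta/\kappa)\ge\frac{K+1}2\Big(\frac\delta\kappa-x\Big)>0,$$

uniformly in $\varepsilon$. On the other hand, for every $\alpha$,

$$C_\phi^{(1+x)/2}(\alpha)\ge\frac{K(1-\alpha)+(1-\varepsilon+K\alpha)}{K+1}=1-\frac\varepsilon{K+1}.$$

Thus $\psi(x)\to0$ and $\Delta\to0$ as $\varepsilon\to0$. The bound $\kappa\,\psi(\delta/\kappa)\le\Delta$ therefore fails for small $\varepsilon$.

**The product form cannot be dropped.** Let $k=3$ and $\phi(\alpha)=(1-\alpha)^2$. Let $Y_1,Y_2$ be independent fair coins with a common binary child $X$, where $P(X=1\mid y_1,y_2)=\frac12+\frac14y_1y_2$. Put $\eta_3=\frac12$ if $X=1$ and $\eta_3=1$ if $X=0$. The contribution of $X=1$ to the $\phi$-loss is

$$2\,(1+h_3^2)\big(1+(h_1+h_2)^2+h_1^2h_2^2\big),$$

and the contribution of $X=0$ vanishes when $h_3=1$ there. Hence $h_1=h_2=0$ and $h_3=1-X$ achieve $R_\phi(h_3)=R_\phi^*=2$. Yet $R(h_3)=3/8$ and $R^*=1/8$. In this model, (1) fails with any function that is positive on $(0,1]$ in place of $\psi$, and the consistency corollary of [3] fails as well.

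These counterexamples do not rely on tie-breaking, since small positive scores can replace the zeros. They also survive if $R^*$ and $R^*_\phi$ are defined as infima over classifiers. In each of them only one value of the relevant attributes has positive optimal cost, so constant upstream classifiers reach the pointwise infima.

## 5 Conclusions and Future Work

For losses in product form, one telescoping sum bounds the excess risk for any number of classifiers, with the best rescaling valid for all surrogates. The unscaled inequality of [3] is false in general. In product form, it holds for a convex surrogate exactly under condition (6), which the four standard losses satisfy. We leave open the corresponding criterion for non-convex surrogates, and the question of which surrogates besides the hinge loss remain consistent without the product form.
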